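\documentclass{article}
\usepackage{amsmath,amssymb}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newcommand{\F}{\mathbb{F}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\fm}{\mathfrak{m}}
\newcommand{\row}[1]{\langle #1\rangle}

\begin{document}

\title{A short proof of the minimality theorem for KW-models}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

{\bf Abstract}. Lomadze showed that every system of linear partial differential equations with constant coefficients has a minimal proper Kronecker--Weierstrass representation, unique up to similarity. We give a short self-contained proof. One proper representation is written down explicitly and is shown to embed in all the others. Minimality, uniqueness and the formulas for the minimal dimensions follow at once.

\section{Introduction}

Fix integers $n,q\geq 1$, and let $\F$ be $\mathbb{R}$ or $\mathbb{C}$. The signal space $\cU$ consists of the $\F$-valued smooth functions, or of the distributions, on an open neighborhood of the origin in $\mathbb{R}^n$. A {\em linear differential system} is a set $\cB=\ker R(\partial)\subseteq\cU^q$, where $\partial=(\partial_1,\ldots,\partial_n)$ and $R$ is a matrix of polynomials in $s=(s_1,\ldots,s_n)$. The matrix $R$ is an {\em AR-representation} of $\cB$.

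For $n=1$, it is classical that $\cB$ has an essentially unique smallest first order representation (see Willems \cite{W}). Lomadze \cite{L} extended this to all $n$ by means of equations
\begin{equation}\label{model}
K_1\partial_1x+\cdots+K_n\partial_nx-Lx=Mw
\end{equation}
whose pencil is a direct sum of Jordan pencils ({\em KW-models}) and which are regular at infinity ({\em proper}). These notions are recalled below. His theorem says that $\cB$ has a proper KW-representation in which both the number of states and the number of equations are least possible, and that it is unique up to similarity.

The proof in \cite{L}, the only one known to us, draws on three other papers. It takes from \cite{L3} an exact sequence for Jordan pencils, valid in every degree. It dualizes this sequence and uses a graded form of the PBH test of \cite{L1} to transfer properness between KW-models and polynomial matrices. It then appeals to the theory of minimal proper AR-representations \cite{L2}, including their uniqueness up to Brunovsky equivalence.

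None of these results is used here. Two observations replace them. First, exactness is needed only after one variable has been made invertible, and there it is a matter of rewriting monomials (Lemma \ref{elim}). This one lemma handles both behaviors and properness. Second, minimal representations need not be classified, because one explicit model embeds in every proper representation (Theorem \ref{embed}). Beyond linear algebra, we use only unique factorization, Hilbert's basis theorem, and the two textbook facts quoted in the proof of Lemma \ref{ann}.

We obtain the theorem for all $n\geq1$, together with the dimension formulas of \cite{L}. One side assertion of \cite[Theorems 2 and 3]{L} needs a small correction: the least number of states forces the least number of equations only after equations $0=0$ are discarded. See Theorem \ref{main}(c) and the example following it.

Several ingredients are borrowed. The model attached to a polynomial matrix and the description of its state space as a kernel are from \cite{L3,L}. The proof of \cite[Theorem 3]{L} also passes from an invertible row transformation to a similarity of models, and we do the same for injective ones. The homogenized module and its minimal generators are used in \cite{L0,L4}. Our comparison of two generating sets is the usual argument for minimal graded resolutions (see \cite[Chapter 1]{E}). For $n=1$, realization through a matrix of monomials appears in \cite{RS}.

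Write $S=\F[s]$ and $T=\F[s_0,s]$, with one more indeterminate $s_0$. Let $S_{\leq d}\subset S$ consist of the polynomials of degree at most $d$, and $T_d\subset T$ of the forms of degree $d$; both are zero if $d<0$. Tensor products are over $\F$. For a matrix $A$ over $T$, we denote by $\row{A}$ the $T$-module generated by its rows, by $\bar A$ the result of setting $s_0=0$, and by $A(0)$ its constant term.

\section{Preliminaries}

The first lemma is classical (see \cite{M,O}). We include its proof by exponential solutions.

\begin{lem}\label{ann}
Let $R\in S^{p\times q}$ and $r\in S^{1\times q}$. If $r(\partial)$ vanishes on $\ker R(\partial)$, then $r\in S^{1\times p}R$.
\end{lem}
{\em Proof}. Suppose that the class $[r]$ in $D=S^{1\times q}/S^{1\times p}R$ is nonzero, and let $\fm$ be a maximal ideal containing its annihilator. By Krull's theorem \cite[10.17]{AM}, each element of $\bigcap_k\fm^kD$ is annihilated by an element of $1+\fm$. So $[r]$ is nonzero in some $D/\fm^kD$. This space is finite-dimensional over $\F$, because $S/\fm$ is \cite[7.10]{AM}. Choose a linear form $\ell$ on it with $\ell[r]\neq0$, and put
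$$
w_i(t)=\ell\big(\exp(t_1s_1+\cdots+t_ns_n)[e_i]\big),
$$
where $e_1,\ldots,e_q$ are the unit rows. Then $(a(\partial)w)(t)=\ell(\exp(\sum t_js_j)[a])$ for every row $a$. Hence $R(\partial)w=0$, while $r(\partial)w$ is nonzero at the origin. $\quad\Box$

\medskip
A matrix $Q\in T^{p\times q}$ is {\em row-homogeneous} with degrees $d_1,\ldots,d_p\geq0$ if its $i$-th row has entries in $T_{d_i}$. We allow $p=0$ and zero rows, and regard the degrees as part of the data.

Given a linear differential system $\cB$, define the graded submodule $N=\bigoplus N_d$ of $T^{1\times q}$ by
$$
N_d=\{a\in T_d^{1\times q}\mid a(1,\partial)w=0\ \text{ for all } w\in\cB\}.
$$
By this definition,
\begin{equation}\label{sat}
s_0a\in N\ \Longrightarrow\ a\in N .
\end{equation}
Put $\gamma_\cB(d)=\dim (N_d/T_1N_{d-1})$. For each $d$, choose rows in $N_d$ whose classes form a basis of this quotient. Since $N$ is finitely generated, finitely many rows are chosen in all. They form a row-homogeneous matrix $G$. The letters $\cB$, $N$ and $G$ keep this meaning from now on.

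Induction on the degree gives $\row{G}=N$. As $N$ contains the homogenized rows of any AR-representation of $\cB$, it follows that $\ker G(1,\partial)=\cB$. Moreover, for a row $f$ over $T$,
\begin{equation}\label{min}
fG=0\ \Longrightarrow\ f(0)=0 .
\end{equation}
To see this, take the component of degree $d$ of $fG$ modulo $T_1N_{d-1}$. It is the combination of the chosen basis whose coefficients are the corresponding entries of $f(0)$.

\section{Kronecker--Weierstrass pencils}

A pencil consists of linear maps $K_1,\ldots,K_n,L:X\to Y$ between finite-dimensional spaces. We set
$$
K_0=-L,\qquad P=s_0K_0+s_1K_1+\cdots+s_nK_n .
$$
With polynomials in place of their coefficient arrays, the {\em Jordan pencil} of index $d\geq0$ of \cite{L} is given by
$$
Y=S_{\leq d},\quad X=\Big\{x\in Y^n\ \Big|\ \sum_{j=1}^n s_jx_j\in Y\Big\},\quad K_jx=x_j,\quad Lx=\sum_{j=1}^n s_jx_j .
$$
Adjoin the coordinate $x_0=-Lx$ and homogenize all coordinates in degree $d$. The direct sum of the Jordan pencils of indices $d_1,\ldots,d_p$ then becomes
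\begin{equation}\label{pencil}
Y=\bigoplus_{i=1}^p T_{d_i}\subseteq T^p,\quad
X=\Big\{x\in Y^{n+1}\ \Big|\ \sum_{j=0}^n s_jx_j=0\Big\},\quad K_jx=x_j,
\end{equation}
where now $0\leq j\leq n$. Here $X$ is the kernel of a surjection $Y^{n+1}\to\bigoplus T_{d_i+1}$, so
\begin{equation}\label{dim}
\dim X=\sum_i\frac{nd_i}{d_i+1}\binom{n+d_i}{d_i},\qquad \dim Y=\sum_i\binom{n+d_i}{d_i}.
\end{equation}

Give $X$ any basis and $Y$ its monomial basis. Let $\Phi$ be the matrix over $T$ whose columns are the basis vectors of $Y\subseteq T^p$. It is block diagonal, and its $i$-th block is the row of all monomials of degree $d_i$. The definition of $X$ gives $\Phi P=0$.

\begin{lem}\label{elim}
Let $E$ be a $T$-module on which some $s_j$ acts bijectively. Then the sequence
$$
X\otimes E\stackrel{P}{\longrightarrow}Y\otimes E\stackrel{\Phi}{\longrightarrow}E^p
$$
is exact.
\end{lem}
{\em Proof}. It suffices to treat one block, $Y=T_d$. Let $m\in T_{d-1}$ and $k\neq j$. The tuple $x$ with $x_j=s_km$, $x_k=-s_jm$ and zeros elsewhere lies in $X$, and for $e\in E$,
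$$
P(x\otimes s_j^{-1}e)=s_km\otimes e-s_jm\otimes s_ks_j^{-1}e .
$$
Modulo the image of $P$, we can thus turn the variables of a monomial into $s_j$, one at a time. So every $\xi\in Y\otimes E$ is congruent to some $s_j^d\otimes e$. If $\Phi\xi=0$, then $s_j^de=0$, whence $e=0$. $\quad\Box$

\begin{cor}\label{left}
{\rm (a)} If a row $y$ over $T$ satisfies $yP=0$, then $y=g\Phi$ for a row $g$ over $T$.

{\rm (b)} If a row $y$ over $S$ satisfies $y\bar P=0$, then $y=g\bar\Phi$, where $g$ is a row over $S$ if $n\geq2$, and over $\F[s_1,s_1^{-1}]$ if $n=1$.
\end{cor}
{\em Proof}. (a) Apply the lemma to the fraction field $E$ of $T$. The linear form $y$ vanishes on the kernel of $\Phi$, so $y=g\Phi$ with $g$ rational. Each $g_is_j^{d_i}$ is an entry of $y$. Thus the reduced denominator of $g_i$ divides $s_j^{d_i}$ for every $j$, and must be constant.

(b) Argue in the same way with the fraction field of $S=T/s_0T$ and $j=1,\ldots,n$. $\quad\Box$

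\section{KW-models and their behaviors}

A model is a pencil together with a linear map $M:\F^q\to Y$. Its {\em behavior} is the set of $w\in\cU^q$ for which (\ref{model}) has a solution $x\in X\otimes\cU$; the model is said to {\em represent} this set. An {\em embedding} of a model $\Sigma$ in a model $\Sigma'$ is a pair of injective linear maps $V:X\to X'$ and $U:Y\to Y'$ with
$$
K_j'V=UK_j\quad(0\leq j\leq n),\qquad M'=UM .
$$
It is a {\em similarity} if both maps are bijective. A {\em KW-model} is a model similar to one with pencil (\ref{pencil}).

For the pencil (\ref{pencil}), a linear map $M:\F^q\to Y\subseteq T^p$ is the same thing as a row-homogeneous matrix $Q$ with degrees $d_1,\ldots,d_p$. Denote the resulting model by $\Sigma(Q)$. Every KW-model is therefore similar to some $\Sigma(Q)$. Writing $H=[\,P\ \ M\,]$, we have
\begin{equation}\label{key}
\Phi H=[\,0\ \ Q\,].
\end{equation}

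\begin{thm}\label{beh}
The behavior of $\Sigma(Q)$ is $\ker Q(1,\partial)$. In particular, $\Sigma(G)$ represents $\cB$.
\end{thm}
{\em Proof}. Let $s_0$ act on $\cU$ as the identity and $s_1,\ldots,s_n$ as $\partial_1,\ldots,\partial_n$. By Lemma \ref{elim}, $Mw$ is in the image of $P$ exactly when $\Phi Mw=Q(1,\partial)w$ is zero. $\quad\Box$

\section{Properness}

A matrix $A$ over $T$ is {\em regular at infinity} if $s_0v\in\row{A}$ implies $v\in\row{A}$ for all rows $v$ over $T$. In other words, $s_0$ is not a zero divisor on the cokernel of the transpose of $A$. A KW-model is {\em proper} if $H=[\,P\ \ M\,]$ is regular at infinity. Like the behavior, this property is invariant under similarity.

\begin{lem}\label{gen}
If $\Sigma(Q)$ is a proper representation of $\cB$, then $\row{Q}=N$.
\end{lem}
{\em Proof}. By Theorem \ref{beh}, $\cB=\ker Q(1,\partial)$, so $\row{Q}\subseteq N$. Let $a\in N_d$. By Lemma \ref{ann}, $a(1,s)$ is an $S$-linear combination of the rows of $Q(1,s)$. Substituting $s/s_0$ for $s$ and clearing denominators, we get $s_0^ka=fQ$ for some $k\geq0$ and some row $f$ over $T$. By (\ref{key}),
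$$
s_0^k[\,0\ \ a\,]=f\Phi H .
$$
Properness gives a row $y$ over $T$ with $[\,0\ \ a\,]=yH$, that is, $yP=0$ and $yM=a$. By Corollary \ref{left}(a), $y=g\Phi$ with $g$ over $T$. Hence $a=gQ$. $\quad\Box$

\begin{lem}\label{proper}
The model $\Sigma(G)$ is proper.
\end{lem}
{\em Proof}. First, relations among the rows of $\bar G$ can be lifted:
\begin{equation}\label{lift}
\text{if $g$ is a row over $S$ and $g\bar G=0$, then $g=\bar f$ with $fG=0$.}
\end{equation}
Indeed, $gG\in N$ is divisible by $s_0$. By (\ref{sat}), $gG=s_0hG$ for a row $h$ over $T$, and we take $f=g-s_0h$.

Now let $s_0v=yH$. Then $\bar y\bar P=0$ and $\bar yM=0$. Write $\bar y=g\bar\Phi$ as in Corollary \ref{left}(b), so that $g\bar G=\bar yM=0$. The row $g$ is polynomial. Otherwise $n=1$, and some $s_1^kg$ is a polynomial row with nonzero constant term that annihilates $\bar G$, contrary to (\ref{lift}) and (\ref{min}).

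Lift $g$ to $f$ by (\ref{lift}). Then $y-f\Phi=s_0z$ for a row $z$ over $T$, and $f\Phi H=[\,0\ \ fG\,]=0$. Thus $s_0v=s_0zH$, and $v=zH$. $\quad\Box$

\medskip
{\em Remark}. For $n=1$, property (\ref{min}) cannot be dispensed with. Let $q=1$ and $Q=(s_1,s_1)^{tr}$. This matrix is regular at infinity, and $\Sigma(Q)$ consists of the equations $x_1'=x_2'=0$ and $-x_1=-x_2=w$. Here $\row{H}$ contains $s_0(1,-1,0)$ but not $(1,-1,0)$, so $\Sigma(Q)$ is not proper. The criterion of \cite[Lemma 5]{L} should accordingly be read with $n\geq2$.

\section{Minimality}

\begin{thm}\label{embed}
The model $\Sigma(G)$ embeds in every proper KW-representation $\Sigma'$ of $\cB$. The embedding $(V,U)$ can be chosen so that $V$ is bijective whenever $U$ is.
\end{thm}
{\em Proof}. We may assume that $\Sigma'=\Sigma(Q)$. By Lemma \ref{gen}, $\row{Q}=\row{G}$, so
$$
Q=UG\qquad\text{and}\qquad G=WQ
$$
for some matrices $U,W$ over $T$. Let $d_i$ and $d_k'$ be the row degrees of $G$ and $Q$. Passing to homogeneous components, we may take $U_{ki}\in T_{d_k'-d_i}$. Then multiplication by $U$ maps $Y$ into $Y'$, and $Q=UG$ says that $M'=UM$.

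Since $(I-WU)G=0$, property (\ref{min}) gives $(WU)(0)=I$. Hence $\det(WU)\neq0$, and $U$ is injective on polynomial columns. For $x_0,\ldots,x_n\in Y$, we therefore have
$$
\sum s_jx_j=0\ \Longleftrightarrow\ \sum s_jUx_j=0 .
$$
So $V(x_0,\ldots,x_n)=(Ux_0,\ldots,Ux_n)$ is an injection $X\to X'$, and it is onto if $UY=Y'$. By construction, $K_j'V=UK_j$. $\quad\Box$

\medskip
A proper KW-representation of $\cB$ is {\em minimal} if both $\dim X$ and $\dim Y$ are least among all proper KW-representations of $\cB$. Put
$$
\mu(\cB)=\sum_{d\geq0}\gamma_\cB(d)\frac{nd}{d+1}\binom{n+d}{d},\qquad
\nu(\cB)=\sum_{d\geq0}\gamma_\cB(d)\binom{n+d}{d}.
$$

\begin{thm}\label{main}
Every linear differential system $\cB$ has a minimal proper KW-representation, unique up to similarity, namely $\Sigma(G)$. Its dimensions are $\dim X=\mu(\cB)$ and $\dim Y=\nu(\cB)$. More precisely, for every proper KW-representation $\Sigma'$ of $\cB$:

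{\rm (a)} $\dim X'\geq\mu(\cB)$ and $\dim Y'\geq\nu(\cB)$;

{\rm (b)} $\dim Y'=\nu(\cB)$ if and only if $\Sigma'$ is similar to $\Sigma(G)$;

{\rm (c)} $\dim X'=\mu(\cB)$ if and only if $\Sigma'$ is similar to $\Sigma(G)$ with $\dim Y'-\nu(\cB)$ equations $0=0$ appended.

\noindent
In particular, the equalities in {\rm (b)} and {\rm (c)} are equivalent when the scalar matrix $[\,K_1'\ \cdots\ K_n'\ \ L'\ \ M'\,]$ has full row rank.
\end{thm}
{\em Proof}. By Theorem \ref{beh} and Lemma \ref{proper}, $\Sigma(G)$ is a proper representation of $\cB$. Its dimensions are given by (\ref{dim}). The embedding $(V,U)$ of Theorem \ref{embed} proves (a).

If $\dim Y'=\nu(\cB)$, then $U$ is bijective. So is $V$, and the embedding is a similarity.

If $\dim X'=\mu(\cB)$, then $V$ is bijective, so all the maps $K_j'$ and $M'$ take their values in $UY$. Split $Y'=UY\oplus Z$. The equations along $UY$ are those of $\Sigma(G)$, and the equations along $Z$ read $0=0$. Under the rank condition, $Z=0$.

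The converse implications in (b) and (c) hold because similarity preserves dimensions. $\quad\Box$

\medskip
{\em Example}. Let $q=2$, and write the equation $0=w_1$ twice. This is a KW-model with two Jordan blocks of index $0$, so $X'=0$ and $Y'=\F^2$. It is proper, since its row module is $T\cdot(1,0)$. Its behavior has $\mu(\cB)=0$ and $\nu(\cB)=1$. Thus $\dim X'=\mu(\cB)$ does not by itself imply $\dim Y'=\nu(\cB)$.

\medskip
Theorems \ref{beh} and \ref{main} give the following two statements.

\begin{cor}
Taking the behavior is a bijection from the similarity classes of minimal proper KW-models onto the linear differential systems.
\end{cor}

\begin{cor}
Up to similarity, the pencil of a minimal proper KW-representation of $\cB$ is the direct sum, over $d\geq0$, of $\gamma_\cB(d)$ Jordan pencils of index $d$.
\end{cor}

\section{Concluding remark}

Proper AR-representations played no part in the proof, but the link with them is easy to recover. An AR-representation $R$ of $\cB$ is proper if its row-by-row homogenization $R^h$ is regular at infinity. By Lemma \ref{ann} and (\ref{sat}), this means that $\row{R^h}=N$. The rows of $R^h$ of degree $d$ then span $N_d/T_1N_{d-1}$, so there are at least $\gamma_\cB(d)$ of them.

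By (\ref{sat}), a row of $G$ of degree $d$ divisible by $s_0$ would lie in $T_1N_{d-1}$, which is impossible. So $G$ is the homogenization of $R=G(1,s)$, and this $R$ attains all the bounds at once. Hence $R$ is a minimal proper AR-representation, our $\gamma_\cB$, $\mu(\cB)$ and $\nu(\cB)$ agree with those of \cite{L}, and $\Sigma(G)$ is the model denoted there by $KW(R)$.

\end{document}
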